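# Online Learning with Data-Dependent Local Permutations: Adjacent Swaps Make Stochastic Losses Hard for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamir and Szlak showed that a learner who slightly reorders adversarial losses can make them behave like stochastic ones. We ask whether a slight reordering can also make stochastic losses behave like adversarial ones. The losses are i.i.d., convex and Lipschitz, and a scheduler who sees $H$ rounds ahead may move each of them by at most $M\ge1$ positions. We determine the worst-case performance of online gradient descent for every step size, up to logarithmic factors. With feedback delay $\tau$, its optimally tuned regret is $\tilde\Theta\big(\tau+\sqrt{T\min\{\tau,M+\sqrt H\}}\big)$, and its optimally tuned excess risk is $\tilde\Theta\big(\sqrt{(M+\sqrt H)/T}\big)$. In particular, swapping adjacent examples restores the adversarial regret $\tilde\Omega(\sqrt{\tau T})$ for all $\tau\le\sqrt T$. It also slows one-pass stochastic gradient descent from $\Theta(T^{-1/2})$ to $\Theta(T^{-1/4})$. In contrast, Follow the Regularized Leader has guarantees independent of $H$.

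## 1 Introduction

Online learning is considerably easier when the losses are i.i.d. A feedback delay of $\tau$ rounds then costs an additive term (see Agarwal and Duchi, 2011), whereas the adversarial regret is $\Theta(\sqrt{\tau T})$ (Weinberger and Ordentlich, 2002). Moreover, low regret implies low population risk (Cesa-Bianchi et al., 2004).

Shamir and Szlak (2017) argued that the adversarial side of this gap is fragile. In their model the learner moves each loss by at most $M$ positions, before seeing any of them. For $M\ge\tau$ they obtain regret $O(\sqrt T(1+\tau/\sqrt M))$. The improvement comes from a simple subroutine: when a delayed loss arrives, take a gradient step on it at the current predictor.

We ask whether the stochastic side is fragile too. We keep their permutations, their feedback model and their subroutine, but hand the permutation to a scheduler who looks at the data. Queues and data loaders often do look at the data, for instance when they group examples by length. Our scheduler cannot add, remove or alter an example. When $M=1$, the first $t$ losses it serves differ from the first $t$ samples in at most one element, so one might expect it to be nearly powerless.

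We show that its power is measured by $M+\sqrt H$, where $H$ is its lookahead. Thus *seeing $H$ rounds ahead is worth as much as moving losses by $\sqrt H$ positions*. The table gives some consequences for optimally tuned step sizes, up to constants. The first row is classical.

| Scheduler | Regret | Excess risk |
|---|---|---|
| $M=0$ | $\tau+\sqrt T$ | $T^{-1/2}$ |
| $M=1$, $H=\tau$ | $\tau+\tau^{1/4}\sqrt T$ | $\tau^{1/4}T^{-1/2}$ |
| $M=1$, $H=T$, $\tau\le\sqrt T$ | between $\sqrt{\tau T/\log 2\tau}$ and $\sqrt{\tau T}$ | $T^{-1/4}$ |
| $M=1$, $H=T$, $\tau\ge\sqrt T\log 2T$ | $\tau+T^{3/4}$ | $T^{-1/4}$ |

Bounded adversarial reordering of a random stream was studied for quantile estimation by Guha and McGregor (2009). Delayed feedback under uniformly random order was studied by Bernasconi et al. (2025). Shumailov et al. (2021) showed experimentally that reordering data can damage neural network training. The stability bounds of Bassily et al. (2020) and Nikolakakis et al. (2025) concern orders chosen independently of the data, and do not apply here.

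Closest to our lower bound are the results that full-batch gradient descent can overfit convex losses (Amir et al., 2021; Schliserman et al., 2024), and that stochastic gradient descent can do so from its second pass on (Vansover-Hager et al., 2025). In those results the algorithm overfits examples it has already processed. Here each example is processed once, and the algorithm overfits examples it has not yet received.

Section 2 defines the model. Sections 3 and 4 state the upper and lower bounds and explain the ideas, and Section 5 lists open questions. Complete proofs are in Appendix A.

## 2 Setting and Notation

**Stochastic Losses.** The domain $\mathcal W$ is a closed convex subset of the Euclidean unit ball of $\mathbb R^d$ containing $0$, and $\Pi$ is the projection onto it. Examples $z_1,\dots,z_T$ are i.i.d. Each defines a convex, $1$-Lipschitz loss $h_t=h(\cdot\,;z_t)$ on $\mathbb R^d$, with finite mean $F(w)=\mathbb E\,h_t(w)$. We write $\nabla$ for any fixed choice of subgradient. Asymptotic notation hides only universal constants, and a tilde also hides logarithms.

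**Data-Dependent Local Permutations.** Let $1\le M\le H\le T$. A scheduler with window $M$ and lookahead $H$ chooses a permutation $\sigma$ with $|\sigma(t)-t|\le M$ for all $t$. The index $\sigma^{-1}(t)$ may depend on $z_1,\dots,z_{\min\{t+H,T\}}$ and on private random bits. The loss served in round $t$ is $f_t=h_{\sigma^{-1}(t)}$.

**Delayed Feedback.** Let $1\le\tau\le T$. As in Shamir and Szlak (2017), the function $f_t$ is revealed at the end of round $t+\tau$.

## 3 Algorithm and Analysis

### 3.1 Delayed Online Gradient Descent

Let $w_t=0$ for $t\le1$, and
$$w_{t+1}=\Pi\big(w_t-\eta\nabla f_t(w_t)\big).$$
In round $t$ the learner predicts $w_{t-\tau}$, the latest iterate it can compute. This is the Euclidean version of the second sub-algorithm of Shamir and Szlak. Its iterates are those of one-pass stochastic gradient descent in the scheduler's order. Define
$$\mathrm{Reg}(\eta)=\sup\ \mathbb E\Big[\sum_{t=1}^T f_t(w_{t-\tau})-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w)\Big],$$
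$$\mathrm{Risk}(\eta)=\sup\ \Big(\frac1T\sum_{t=1}^T\mathbb E F(w_t)-\min_{\mathcal W}F\Big).$$
The suprema range over dimensions, domains, distributions and schedulers. The second quantity is the excess risk of a uniformly chosen iterate. By convexity, it upper bounds the excess risk of the average $\bar w=\frac1T\sum_{t=1}^T w_t$.

### 3.2 Analysis

**Theorem 1.** *Let $\Lambda=M+\sqrt{H\log 2M}$. For every $\eta>0$,*
$$\mathrm{Reg}(\eta)=O\Big(\tau+\frac1\eta+\eta T\min\{\tau,\Lambda\}\Big),\qquad \mathrm{Risk}(\eta)=O\Big(\frac1{\eta T}+\eta\Lambda\Big).$$

The difficulty is that $w_t$ may depend on $H$ future examples. Comparing it with an iterate old enough to be independent of $f_t$ gives only $\Lambda=O(H)$, which says nothing about the risk when $H=T$.

Instead, we prove uniform convergence over all trajectories the scheduler can induce. We first replace gradient steps by proximal steps, which moves a trajectory of length $m$ by at most $\eta\sqrt m$. We then show that a free choice among $K$ proximal steps increases the Gaussian width of the reachable set by at most $\eta\sqrt{2\log K}$, in any dimension. In each round the scheduler has $K=O(M)$ choices. We finish by symmetrizing over a set that depends on both the sample and a ghost sample, as in Sachs et al. (2023).

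### 3.3 Removing the Dependence on Lookahead

Follow the Regularized Leader, applied to the losses themselves, has iterates
$$\hat w_t=\operatorname*{argmin}_{w\in\mathcal W}\ \sum_{1\le s<t}f_s(w)+\frac{\|w\|^2}{2\eta}.$$
Its usual guarantees match those of gradient descent. However, $\hat w_t$ depends only on which losses have been served, and not on their order.

**Theorem 2.** *With $\hat w_t$ in place of $w_t$, Theorem 1 holds with $\Lambda=M$, for every $H$.*

Under adjacent swaps, this algorithm therefore keeps regret $O(\tau+\sqrt T)$ and excess risk $O(T^{-1/2})$.

## 4 Lower Bound

We now show that gradient descent does pay for the scheduler's lookahead.

**Theorem 3.** *For every $\eta>0$,*
$$\mathrm{Reg}(\eta)=\Omega\Big(\min\Big\{T,\ \tau+\frac1\eta+\eta T\min\{\tau,M\}+\eta T\min\Big\{\frac{\tau}{\log2\tau},\sqrt H\Big\}\Big\}\Big),$$
$$\mathrm{Risk}(\eta)=\Omega\Big(\min\Big\{1,\ \frac1{\eta T}+\eta\big(M+\sqrt H\big)\Big\}\Big).$$
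*The bounds hold in dimension $O(H^2)$, for every choice of subgradients. When $H=T$, the second bound also holds for the excess risk of $\bar w$.*

Minimizing over $\eta$ in Theorems 1 and 3 gives the rates in the abstract and the table. The tuned bounds differ by a factor $O(\sqrt{\log2\tau})$ for the regret and $O(\log^{1/4}2M)$ for the risk. For $M=1$ and $H=T$, the standard step size $\eta=1/\sqrt T$ has *constant* excess risk. As usual for such bounds, the hard instance depends on $\eta$.

The terms not involving $H$ come from one-dimensional examples. For the others, we give each of exponentially many indices $u$ its own subspace, and let every example carry an independent random hinge loss on each subspace. We fix a *script*, which is a sequence of hinge losses that we would like the learner to face. There are so many subspaces that, in one of them, the upcoming examples are likely to follow the script by chance.

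The scheduler finds this subspace and spells out its index in the order of adjacent pairs. Another part of the loss makes gradient descent read the index and move into that subspace. The hinges on all other subspaces stay flat, so the learner now faces exactly the script.

To exploit the delay, the script drives the iterate around a circle, at half a turn every $\tau$ rounds. The delayed prediction is then opposite the current iterate. It can be charged in proportion to the radius, by a hinge that is flat at the current iterate and so does not disturb the motion.

The use of exponentially many orthogonal candidates comes from Shalev-Shwartz et al. (2010); see also Feldman (2016). Gaining distance $\eta\sqrt m$ by $m$ orthogonal steps is the mechanism of Bassily et al. (2020) and Amir et al. (2021). Schliserman et al. (2024) store data in the iterate and decode it with a maximum of affine functions. Our additions are the transmission of information about future examples through swaps, and the planted rotation.

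## 5 Discussion

For gradient descent, local permutations cross the gap between stochastic and adversarial losses in both directions. Making stochastic losses hard needs only adjacent swaps and enough lookahead. The swaps also separate gradient descent polynomially from Follow the Regularized Leader.

Several questions remain. We have not closed the logarithmic gaps, or determined the risk of $\bar w$ when $H\ll T$. Our construction is nonsmooth, and we do not know whether lookahead matters for smooth losses. Finally, one could let both players permute, and ask how large a blind shuffle the learner needs in order to undo the scheduler's swaps.

## A Proofs

We use two standard results (see Vershynin, 2018).

*Sudakov–Fernique.* If $X,Y$ are centered Gaussian vectors with $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max_aX_a\le\mathbb E\max_aY_a$.

*Johnson–Lindenstrauss.* For any $S\ge2$ vectors and $0<\epsilon<1$, there is a linear map $Q$ into dimension $O(\epsilon^{-2}\log S)$ such that $|\langle Qa,Qb\rangle-\langle a,b\rangle|\le\epsilon\|a\|\|b\|$ for all $a,b$ among them.

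### A.1 Proof of Theorem 1

For a finite set $A$, let $\omega(A)=\mathbb E\max_{a\in A}\langle\xi,a\rangle$, where $\xi$ is a standard Gaussian vector. Let $\mathrm{prox}_\varphi(a)$ be the minimizer of $\varphi(b)+\frac12\|b-a\|^2$. Equivalently, it is the point $b$ with $a-b\in\partial\varphi(b)$.

**Lemma 1.** *Let $A$ be finite, let $\varphi_1,\dots,\varphi_K$ be convex and $G$-Lipschitz, and let $B=\bigcup_j\mathrm{prox}_{\varphi_j}(A)$. Then $\omega(B)\le\omega(A)+G\sqrt{2\log K}$.*

*Proof.* For each $b\in B$ and each $j$, choose $g_j(b)\in\partial\varphi_j(b)$, in such a way that $b+g_j(b)\in A$ whenever $b\in\mathrm{prox}_{\varphi_j}(A)$. Let $b(\xi)$ be the almost surely unique maximizer of $\langle\xi,\cdot\rangle$ on $B$, and let $X_j=-\langle\xi,g_j(b(\xi))\rangle$. Then
$$\langle\xi,b(\xi)\rangle\le\max_{a\in A}\langle\xi,a\rangle+\max_jX_j.$$

Let $C_b$ be the set of $\xi$ for which $b$ is the unique maximizer. Fix $j$ and $\lambda>0$. If $\xi\in C_b$ and $\xi'\in C_{b'}$ with $b\ne b'$, then $\langle\xi-\xi',b-b'\rangle>0$. By convexity, $\langle g_j(b)-g_j(b'),b-b'\rangle\ge0$. Hence $\xi+\lambda g_j(b)\ne\xi'+\lambda g_j(b')$, so the translates $C_b+\lambda g_j(b)$ are pairwise disjoint. Summing their Gaussian measures,
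$$1\ge\sum_b\mathbb E\Big[\mathbf 1_{\xi\in C_b}\,e^{-\lambda\langle\xi,g_j(b)\rangle-\lambda^2\|g_j(b)\|^2/2}\Big]\ge e^{-\lambda^2G^2/2}\,\mathbb E e^{\lambda X_j}.$$
Thus $\mathbb E\max_jX_j\le(\log K)/\lambda+\lambda G^2/2$. Optimize over $\lambda$. ∎

Given a starting point and a finite *menu* of losses for each step, a *proximal path* is a sequence with $v_{s+1}=\Pi(\mathrm{prox}_{\eta f}(v_s))$ for some $f$ in the menu of step $s$.

**Lemma 2.** *Suppose each menu contains at most $K$ convex, $1$-Lipschitz losses. Let $V\subset(\mathbb R^d)^m$ be the set of proximal paths $(v_1,\dots,v_m)$ from a fixed point. Then $\omega(V)\le\eta m^{3/2}\sqrt{2\log K}$. Moreover, for any choices from the menus, gradient descent from the same point stays within $\eta\sqrt m$ of the corresponding proximal path.*

*Proof.* Let $A_s$ be the set of stopped paths $(v_1,\dots,v_s,v_s,\dots,v_s)$. Then $\omega(A_1)=0$ and $A_m=V$. We obtain $A_{s+1}$ from $A_s$ in two operations. First, take the union of its images under the proximal maps of the functions
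$$(x_1,\dots,x_m)\mapsto\eta\sum_{i>s}f(x_i),$$
where $f$ ranges over the menu. These functions are $\eta\sqrt m$-Lipschitz, so by Lemma 1 the width grows by at most $\eta\sqrt{2m\log K}$. Second, apply $\Pi$ to the components $i>s$. This map is nonexpansive, so by Sudakov–Fernique the width does not grow. Summing over $s$ gives the first claim.

For the second, let $p=\mathrm{prox}_{\eta f}(v_s)$, so that $v_s=p+\eta g'$ with $g'\in\partial f(p)$. With $g=\nabla f(w_s)$,
$$\|w_s-\eta g-p\|^2-\|w_s-v_s\|^2=-2\eta\langle g-g',w_s-p\rangle+\eta^2(\|g\|^2-\|g'\|^2)\le\eta^2.$$
After projecting, $\|w_{s+1}-v_{s+1}\|^2\le\|w_s-v_s\|^2+\eta^2$. ∎

**Lemma 3.** *For every integer $r\ge0$,*
$$\Big|\mathbb E\sum_{i=1}^T(h_i-F)(w_{i-r})\Big|=O\big(\eta T\sqrt{H\log2M}\big).$$

*Proof.* Set $h_i=f_i=0$ for $i\notin\{1,\dots,T\}$, so the update rule also holds at nonpositive times. Split $\{1,\dots,T\}$ into at most $2T/H$ intervals of length at most $H$. Fix one of them, $I=\{a,\dots,a'\}$. Condition on the scheduler's random bits and on all examples outside $I$.

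This fixes $w_s$ for all $s\le a-H$, since these iterates depend only on $z_1,\dots,z_{a-1}$. Terms with $i\in I$ and $i-r\le a-H$ therefore have mean zero. Let $I'\subseteq I$ contain the remaining indices.

Draw independent copies $h_i'$ for $i\in I$, and let $\Delta_i=h_i-h_i'$. Let the menu of step $s$ consist of all $h_i$ and $h_i'$ with $|i-s|\le M$. It contains $f_s$ and has at most $K=4M+2$ elements. Let $V$ be the set of proximal paths $(v_{a-H},\dots,v_{a'})$ starting at $w_{a-H}$. These have at most $2H$ points. Since $\Delta_i$ is $2$-Lipschitz, Lemma 2 gives
$$\mathbb E\sum_{i\in I'}(h_i-F)(w_{i-r})=\mathbb E\sum_{i\in I'}\Delta_i(w_{i-r})\le2H\eta\sqrt{2H}+\mathbb E\max_{v\in V}\sum_{i\in I'}\Delta_i(v_{i-r}).$$

Exchanging $h_i$ with $h_i'$ preserves their joint law and every menu, and hence preserves $V$. We may therefore multiply the summands in the last term by independent random signs. By Jensen's inequality, replacing the signs with standard Gaussians costs a factor of at most $\sqrt{\pi/2}$.

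Conditionally on all losses, the resulting Gaussian process has mean squared increments at most $4\|v-v'\|^2$. By Sudakov–Fernique and Lemma 2, its expected maximum is at most
$$2\omega(V)\le2\eta(2H)^{3/2}\sqrt{2\log K}.$$
The same argument applies to $F-h_i$. Summing over the intervals proves the lemma. ∎

We can now prove the theorem. Consecutive iterates are within distance $\eta$. Hence $\sum_tf_t(w_{t-r})=\sum_ih_i(w_{\sigma(i)-r})$ is within $\eta MT$ of $\sum_ih_i(w_{i-r})$. Lemma 3 yields
$$\Big|\mathbb E\sum_{t=1}^Tf_t(w_{t-r})-\mathbb E\sum_{t=1}^TF(w_{t-r})\Big|=O(\eta T\Lambda).\tag{1}$$
The standard regret bound (Shalev-Shwartz, 2012) holds for every loss sequence:
$$\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w)\le\frac1{2\eta}+\eta T.\tag{2}$$
Since $\sum_tf_t=\sum_th_t$, the minimum has expectation at most $T\min_{\mathcal W} F$. The risk bound follows from (2) and from (1) with $r=0$.

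For the regret, it remains to bound $D=\mathbb E\sum_t\big(f_t(w_{t-\tau})-f_t(w_t)\big)$. The Lipschitz property gives $D\le\eta\tau T$. Also,
$$\sum_{t=1}^T\big(F(w_{t-\tau})-F(w_t)\big)=\sum_{t=T-\tau+1}^T\big(F(0)-F(w_t)\big)\le\tau.$$
Applying (1) with $r=0$ and $r=\tau$ thus gives $D\le\tau+O(\eta T\Lambda)$. ∎

### A.2 Proof of Theorem 2

If two $(1/\eta)$-strongly convex functions differ by a $G$-Lipschitz function, their minimizers over $\mathcal W$ are within distance $\eta G$. Thus $\|\hat w_{t+1}-\hat w_t\|\le\eta$. Inequality (2) also holds for these iterates (Shalev-Shwartz, 2012).

Let $\hat w_t'$ be the iterates on the unpermuted sequence. The sets $\{i:\sigma(i)<t\}$ and $\{i:i<t\}$ differ in at most $2M$ indices, so $\|\hat w_t-\hat w_t'\|\le2\eta M$. As $\hat w'_{i-r}$ is independent of $h_i$, we get $|\mathbb E(h_i-F)(\hat w_{i-r})|\le4\eta M$. Use this in place of Lemma 3 in the preceding proof. ∎

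### A.3 Lower Bounds in One Dimension

**Lemma 4.** *The bounds of Theorem 3, with the terms involving $H$ removed, hold for linear losses on $\mathcal W=[0,1]$. The risk bound also holds for $\bar w$.*

*Proof.* For linear losses the two notions of risk coincide. First let every loss be $-w$. The first $\tau$ predictions are $0$, and $w_t\le1/2$ for $t\le1+1/(2\eta)$. The regret is therefore $\Omega(\min\{T,\tau+1/\eta\})$, and the excess risk is $\Omega(\min\{1,1/T+1/(\eta T)\})$. This settles the case $T<4$, and the regret bound when $\tau>T/2$.

Otherwise, let each loss be $w$ with probability $3/4$ and $-w$ with probability $1/4$, so $F(w)=w/2$. Set $m=\min\{M,\tau,\lfloor T/4\rfloor\}$, omitting $\tau$ when bounding the risk. The scheduler sorts each complete block of $m$ losses by sign, and applies an independent uniform cyclic shift to it.

The $R$ negative losses of a block form at most two runs. After the $i$-th loss of such a run, the iterate is at least $\min\{1,i\eta\}\ge\frac im\min\{1,\eta m\}$. These iterates sum to at least $\frac{R^2}{4m}\min\{1,\eta m\}$, and $\mathbb ER^2\ge m^2/16$. Summing over the blocks contained in the first $T/4$ rounds,
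$$\sum_{1\le s\le T/2}\mathbb EF(w_s)=\Omega\big(T\min\{1,\eta m\}\big).$$
This gives the risk bound. For the regret, the shift ensures that $f_t$ has mean $F$. Since $m\le\tau$, the iterate $w_{t-\tau}$ depends only on earlier blocks. Thus $\mathbb Ef_t(w_{t-\tau})=\mathbb EF(w_{t-\tau})$, while the comparator $0$ has zero loss. ∎

### A.4 Proof of Theorem 3

Fix positive integers $k,P$ with
$$k^2\le P,\qquad63P\le H,\qquad\eta k\le1.\tag{3}$$
Let $L=k^2+P+k$, $n=5L$ and $N=4n+L$, so that $N\le63P$. Divide time into epochs of $N$ rounds.

**The scripts.** In $\mathbb R^{k^2+1}$, take the orthonormal vectors $\mathbf a=(1,\dots,1,0)/k$ and $\mathbf b=(0,\dots,0,1)$. For $j\in\mathbb Z$, let
$$p_j=k\Big(\cos\frac{\pi j}{4k}\,\mathbf a+\sin\frac{\pi j}{4k}\,\mathbf b\Big).$$
Call $\pm\mathbf a,\pm\mathbf b$ the *axes*, and call the $8k$ vectors $p_j-p_{j+1}$ the *chords*. Each chord has length $2k\sin\frac\pi{8k}\in[0.765,0.786]$, so
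$$\langle p_j-p_{j+1},p_j\rangle=\tfrac12\|p_j-p_{j+1}\|^2>0.29.\tag{4}$$

We use two sequences $j_0,\dots,j_P$. The *static* one has $j_i=0$. The *rotating* one has $j_i=\lfloor4ki/\tau\rfloor$, and is used only when
$$2\tau\text{ divides }P,\qquad8k\log_2(2k)\le\tau.\tag{5}$$
In both cases $j_{i+1}-j_i\in\{0,1\}$ and $p_{j_0}=p_{j_P}=k\mathbf a$. The script is the following list of $L$ vectors.

1. *Growth:* $k^2$ copies of $-\mathbf a$.
2. *Main phase:* one vector for each $i=0,\dots,P-1$. If $j_{i+1}>j_i$, it is the chord $p_{j_i}-p_{j_i+1}$. Otherwise it is an axis $c$ with $\langle c,p_{j_i}\rangle\le-k/\sqrt2$.
3. *Erasure:* $k$ copies of $\mathbf a$.

**The examples.** Let $U=\{0,1\}^n\setminus\{0^n\}$. An example $z$ consists of a uniform label $\beta\in\{0,1\}$ and a vector $\alpha_u$ for each $u\in U$, all independent. The vector $\alpha_u$ equals each axis with probability $1/8$ and each chord with probability $1/(16k)$.

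A string of $4n$ labels defines a *message*, as in von Neumann's coin-tossing procedure. Split it into $2n$ consecutive pairs, and call a pair *mixed* if its labels differ. The message lists the first labels of the first $n$ mixed pairs. If there are fewer than $n$ mixed pairs, the message is $0^n$.

**The scheduler.** Say that $u$ *fits* an epoch if the vectors $\alpha_u$ of its last $L$ examples spell the script. Call the epoch *successful* if some $u$ fits it and its first $4n$ labels contain at least $n$ mixed pairs.

In a successful epoch, the scheduler orders the mixed pairs so that the message is the first fitting $u$. In every other epoch, including a final incomplete one, it serves label $0$ first in each of these pairs, so that the message is $0^n$. Nothing else is moved. This scheduler has window $1$ and lookahead at most $N\le H$.

The static script has no chords. The rotating script has $4kP/\tau$ chords, and $(2k)^{4kP/\tau}\le2^P$ by (5). In both cases a given $u$ fits with probability at least $8^{-L}2^{-P}\ge2^{-4L}$. These events are independent and $|U|\ge2^{4L}$, so some $u$ fits with probability at least $1-1/e$. Independently, there are at least $n$ mixed pairs with probability at least $1/2$. Hence each complete epoch is successful with probability at least $1/4$.

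**The losses.** A point is $v=(x,y)$. The vector $x$ has a coordinate, with basis vector $e_q$, for each binary string $q$ of length less than $N$. The vector $y$ has a block $y^u\in\mathbb R^{k^2+1}$ for each $u\in U$. Let $q\beta$ be $q$ with $\beta$ appended, or the empty string $\emptyset$ if $|q|=N-1$. Write $\tilde x=x+2e_\emptyset$.

Suppose $|q|=4n+i-1$ with $1\le i\le k^2$, and the first $4n$ symbols of $q$ have message $u\ne0^n$. Then let $o_q$ be the $i$-th basis vector of block $u$. For all other $q$, let $o_q=0$. Define $\ell_z=\phi_z+\chi_z$, where
$$\phi_z(v)=\max\Big\{0,\ \max_q\big(2\tilde x_q-2\tilde x_{q\beta}-\langle o_q,y\rangle-2\big)\Big\},$$
$$\chi_z(v)=\max\Big\{0,\ \max_{u\in U}\big(\langle\alpha_u,y^u\rangle-\tfrac14\big)\Big\}.$$
The function $\ell_z$ is convex, nonnegative and $4$-Lipschitz. It vanishes at $v^*=(-2e_\emptyset,0)$.

**Lemma 5.** *Run $v\leftarrow v-\nabla\ell_z(v)$ from $0$, in the scheduler's order. Every epoch starts at $v=0$, and always $\|v\|\le3k$. In an unsuccessful epoch, $y=0$ throughout. In a successful epoch with message $u$, all other blocks stay at zero, and $y^u=p_{j_i}$ at the start of round $i$ of the main phase. At every update, the largest affine piece of each of $\phi_z$ and $\chi_z$ (counting the zero piece) exceeds the others by at least $0.04$.*

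*Proof.* We maintain by induction that $\tilde x=2e_q$, where $q$ lists the labels served so far in the epoch, and that the first $k^2$ coordinates of every block lie in $[-1,1]$.

Under these conditions, the piece of $\phi_z$ indexed by $q$ is at least $1$, and the pieces indexed by other strings are at most $-1$. The step on $\phi_z$ therefore moves $\tilde x$ to $2e_{q\beta}$ and adds $o_q$ to $y$.

The piece of $\chi_z$ belonging to a zero block equals $-1/4$. So $y$ stays at zero during the first $4n$ rounds, and during the whole of an unsuccessful epoch. In a successful epoch, only the piece of block $u$ can be positive, and in the last $L$ rounds it follows the script.

- During growth, this piece is at most $-1/4$. The vectors $o_q$ build up $y^u=(1,\dots,1,0)=k\mathbf a$.
- In the main phase, an axis gives a piece below $-1/4$, and $y^u$ does not move. A chord gives a piece above $0.04$ by (4), and the step moves $p_j$ to $p_{j+1}$.
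- During erasure, $y^u$ takes the values $k\mathbf a,(k-1)\mathbf a,\dots,\mathbf a$. The piece is at least $3/4$, and each step subtracts $\mathbf a$.

All these points satisfy the coordinate bound, and the epoch ends at $v=0$. Finally, $\|v\|^2\le8+k^2\le9k^2$. ∎

Let $\mathcal W$ be the unit ball, and let $h(w;z)=\frac\eta{25}\ell_z(5w/\eta)$. These losses are $1$-Lipschitz. Gradient descent with step size $\eta$ has iterates $w_t=\eta v_t/5$, because these points have norm at most $3/5$ and are never projected. All losses are nonnegative and vanish at $\eta v^*/5\in\mathcal W$. So $\min F=0$, and the regret equals the learner's total loss.

We now choose $k$ and $P$. If a choice below gives $k=0$, then either $\eta>1$ or the relevant factor ($\sqrt H$ for the risk, $\min\{\tau/\log2\tau,\sqrt H\}$ for the regret) is $O(1)$. Lemma 4 then already gives the claimed bound. For the regret, Lemma 4 also lets us assume $\tau\le T/2$.

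**Risk.** Use the static script, with $P=\lfloor H/63\rfloor$ and $k=\lfloor\min\{\sqrt P,1/\eta\}\rfloor$. In the main phase of a successful epoch, $y^u=k\mathbf a$. A fresh example has $\alpha_u=\mathbf a$ with probability $1/8$, so $F(w_t)\ge\frac\eta{200}(k-\frac14)$. The expected number of such rounds is at least $\frac14P\lfloor T/N\rfloor=\Omega(T)$. Hence
$$\mathrm{Risk}(\eta)=\Omega(\eta k)=\Omega(\min\{1,\eta\sqrt H\}).$$

Now let $H=T$, and suppose the first epoch is successful with message $u$. Under the static script, $\langle\mathbf a,y_t^u\rangle\ge0$ at all times. Its time average is therefore at least $kP/T\ge k/126$, and $F(\bar w)\ge\frac\eta{200}(\frac k{126}-\frac14)$. This is $\Omega(\eta k)$ when $k\ge63$. If $k<63$, then $\eta=\Omega(1)$ or $T=O(1)$, and Lemma 4 suffices.

**Regret when $\tau>H/126$.** Use the static script, with $P=\lfloor\min\{H,\tau\}/63\rfloor$ and $k=\lfloor\min\{\sqrt P,1/\eta\}\rfloor$. Then $N\le\tau$. Let $s\le T-\tau$ be a main-phase round of a successful epoch with message $u$.

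Round $s+\tau$ lies in a later epoch, and serves one of at most two fixed examples from that epoch. Conditionally on the earlier epoch, all of these candidates have $\alpha_u=\mathbf a$ with probability at least $1/64$. In that event $f_{s+\tau}(w_s)\ge\frac\eta{25}(k-\frac14)$. The expected number of such rounds $s$ is at least $\frac14P\lfloor(T-\tau)/N\rfloor=\Omega(T)$. Hence
$$\mathrm{Reg}(\eta)=\Omega(\eta kT)=\Omega(T\min\{1,\eta\sqrt H\}).$$

**Regret when $\tau\le H/126$.** Use the rotating script. Let $P$ be the largest multiple of $2\tau$ not exceeding $H/63$, so that $P\ge H/126$. Let
$$k=\Big\lfloor\min\Big\{\sqrt P,\ \frac1\eta,\ \frac\tau{8\log_2(2\tau)}\Big\}\Big\rfloor.$$
Then (3) and (5) hold. Consider round $i\ge\tau$ of the main phase of a successful epoch. Since $j_{i-\tau}=j_i-4k$, the delayed iterate has $y^u=-p_{j_i}$. If the script has an axis in this round, the learner loses at least $\frac\eta{25}(k/\sqrt2-\frac14)$.

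Every $\tau$ consecutive main-phase rounds contain exactly $4k\le\tau/2$ chords. So at least $(P-\tau)/2\ge P/4$ rounds of the epoch incur this loss. Summing over epochs,
$$\mathrm{Reg}(\eta)=\Omega(\eta kT)=\Omega\Big(T\min\Big\{1,\ \eta\sqrt H,\ \frac{\eta\tau}{\log2\tau}\Big\}\Big).$$

Taking the largest of the applicable bounds, including those of Lemma 4, proves the stated inequalities.

**Reducing the dimension.** Over all examples, the affine pieces of $\phi_z$ and $\chi_z$ have $2^{O(N)}$ distinct slopes, each of norm at most $3$. By Lemma 5 and its proof, the possible iterates, together with $v^*$, form a set of $2^{O(N)}$ points of norm at most $3k$. Apply Johnson–Lindenstrauss to these slopes and points, with $\epsilon=1/(900k)$. The target dimension is $O(k^2N)=O(H^2)$.

Replace every piece $\langle g,\cdot\rangle+c$ by $\langle Qg,\cdot\rangle+c$. For each listed point $v$, and hence for each convex combination of them, the new piece at $Qv$ is within $0.01$ of the old piece at $v$. By the margin in Lemma 5 and induction, the same pieces are uniquely active, and the new iterates are exactly $Qv_t$. In particular, the choice of subgradients is irrelevant.

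All losses still vanish at $Qv^*$, since every nonconstant piece was at most $-1/4$ at $v^*$. Norms grow by a factor below $1.01$, so the rescaled losses remain $1$-Lipschitz, and the rescaled iterates and comparator remain in the unit ball. The lower bounds above thus hold with $0.26$ in place of the hinge offset $1/4$. ∎
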